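# A golden ratio condition for the inertial proximal method in quasiconvex minimization

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the relaxed inertial proximal method for a proper, lower semicontinuous, quasiconvex function that attains its minimum on a real Hilbert space. The step sizes $\lambda_n$ are bounded and do not tend to zero. Without relaxation, we prove weak convergence when the inertial parameters satisfy $\sup_n\theta_n<1$ and $\limsup_n\theta_n\sqrt{\lambda_{n-1}/\lambda_n}<(\sqrt5-1)/2$, and we show that this constant is optimal. For a constant step size, this raises the known bound on the inertia from $1/3$ to $0.618\ldots$, with no monotonicity or summability assumption. We also treat slowly varying relaxation factors. For constant parameters, our bound on the relaxation factor is optimal up to $O(\theta^3)$ as $\theta\to0$, and to first order as $\theta\to1$.

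**Keywords** Quasiconvex minimization · Inertial proximal algorithm · Relaxation · Weak convergence · Periodic orbit

**Mathematics Subject Classification** 90C26 · 65K05

## 1 Introduction

Let $\mathcal H$ be a real Hilbert space with inner product $\langle\cdot,\cdot\rangle$ and norm $|\cdot|$. We are interested in the problem

$$\min_{x\in\mathcal H}f(x),\tag{1}$$

where $f$ is quasiconvex. We write $S=\operatorname{argmin}f$ and

$$P_\lambda(v)=\operatorname{argmin}_{x\in\mathcal H}\Big\{f(x)+\frac1{2\lambda}|x-v|^2\Big\}\quad(0<\lambda<\infty),\qquad P_\infty(v)=S.$$

Inertial proximal methods arise from implicit discretization of the heavy ball equation $x''+\gamma x'+\nabla f(x)=0$. They were introduced by Alvarez [1] for convex functions and extended to monotone operators in [2,3]. Goudou and Munier [8] took up the quasiconvex case. Maingé [13] then analyzed the following scheme, with $\lambda_n>0$, $\theta_n\in[0,1)$ and $w_n\in(0,2)$.

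**Relaxed inertial proximal algorithm.** Starting from $x_0,x_1\in\mathcal H$, compute for $n\ge1$

$$v_n=x_n+\theta_n(x_n-x_{n-1}),\qquad y_n\in P_{\lambda_n}(v_n),\qquad x_{n+1}=v_n+w_n(y_n-v_n).\tag{2}$$

**Theorem 1.1** ([13]) *Let $f$ be quasiconvex and $C^1$, with $S\ne\emptyset$. Let $\inf_n\lambda_n>0$ and $0<\inf_n w_n\le\sup_n w_n<2$. Assume one of the following:*

(i) $\sup_n\theta_n<1$ *and* $\sum_n\theta_n|x_n-x_{n-1}|^2<\infty$;

(ii) $(\theta_n)$ *is nondecreasing and* $\sup_n\theta_n<\delta/(\delta+\max\{1,2\delta\})$, *where* $\delta=\inf_n(2-w_n)/(2w_n)$.

*Then $(x_n)$ converges weakly to a critical point of $f$. The convergence is strong if this point is not in $S$, and the point is in $S$ if $\limsup_n\lambda_n=\infty$.*

Condition (i) involves the iterates, while (ii) never allows $\theta_n\ge1/3$. Grad, Lara and Marcavillaca [10] later studied the method for strongly quasiconvex and quasiconvex objectives in finite dimension. See [11] for a survey and [6] for a recent extension to equilibrium problems on manifolds. As far as we know, the a priori conditions available for quasiconvex objectives all come from the Fejér-type estimate of monotone operator theory. For constant parameters, the refined form of that estimate [4,14] requires

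$$w<W_0(\theta):=\frac{2(1-\theta)^2}{1-\theta+2\theta^2},$$

which again means $\theta<1/3$ when $w=1$. For $w=1$ and a constant step size, the descent argument of nonconvex optimization [5,16] reaches $\theta<1/2$. It relies, however, on the Kurdyka–Łojasiewicz property to obtain convergence of the whole sequence.

Our aim is to find how much inertia quasiconvexity allows. The main tool is a new inequality for proximal points. With $\varphi=(1+\sqrt5)/2$, a special case reads

$$2\lambda\big(f(y)-f(z)\big)\le\varphi\,|v-z|^2-\varphi^{-1}|y-z|^2\qquad(y\in P_\lambda(v),\ z\in\mathcal H).\tag{3}$$

Suppose that $f$ is proper, lower semicontinuous and quasiconvex, that $S\neq\emptyset$, and that $0<\limsup_n\lambda_n<\infty$. For $w_n\equiv1$ and $\sup_n\theta_n<1$, we prove that $(x_n)$ converges weakly whenever

$$\limsup_n\theta_n^2\lambda_{n-1}/\lambda_n<\varphi^{-2}$$

(Theorem 3.1). No larger constant is possible, even for $C^1$ functions on $\mathbb R$ (Theorem 4.1).

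Theorem 3.1 also covers relaxation. For constant parameters it gives weak convergence when $w<W(\theta)$, where

$$W(\theta)=\frac{2(1-\theta^2)}{1+\theta-\theta^2}\quad(\theta\le\varphi^{-1}),\qquad W(\theta)=\frac{(2-\theta)(1-\theta^2)}{1-\theta^2+\theta^3}\quad(\theta\ge\varphi^{-1}).$$

One checks that $W(\theta)>2(1-\theta)>W_0(\theta)$ on $(0,1)$. In the opposite direction, Theorem 4.2 gives smooth counterexamples whenever

$$w>W_1(\theta):=\frac{2(1+\theta)(1-\theta^2)}{1+2\theta-2\theta^3}.$$

It also shows that $W$ is asymptotically optimal as $\theta\to1$, where $W_0$ is of order $(1-\theta)^2$ instead of $1-\theta$.

| $\theta$ | $0.2$ | $1/3$ | $1/2$ | $\varphi^{-1}$ | $0.8$ |
|---|---|---|---|---|---|
| $W_0$ (previous range) | 1.455 | 1 | 0.5 | 0.255 | 0.054 |
| $W$ (convergence) | 1.655 | 1.455 | 1.2 | 1 | 0.495 |
| $W_1$ (counterexamples) | 1.665 | 1.488 | 1.286 | 1.134 | 0.822 |

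**Remark 1.1** Theorem 3.1 restricts the variation of $(\lambda_n)$ and $(w_n)$, which Theorem 1.1 does not. Under the parameter conditions of Theorem 1.1(i), we prove weak convergence for lower semicontinuous $f$ separately (Theorem 3.2). The example showing that $\varphi^{-2}$ is optimal has periodic parameters. For constant parameters and $w=1$, we locate the critical inertia in $[\varphi^{-1},1/\sqrt2]$ but do not determine it.

**Remark 1.2** Linking the inertia to the ratio of consecutive step sizes goes back to the convex analysis in [1]. We use the Fejér-type estimate of [2,3] and the interior ball argument of [8,13]. Disproving convergence by interpolating a cycle is a known technique for the heavy ball method [7,9,12].

## 2 Basic results and preliminaries

**Definition 2.1** A function $f:\mathcal H\to\mathbb R\cup\{+\infty\}$ is quasiconvex if $f(u)\le\max\{f(y),f(z)\}$ whenever $u$ lies on the segment $[y,z]$.

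Throughout the paper we assume that

$$f\text{ is proper, lower semicontinuous, quasiconvex and bounded from below.}\tag{4}$$

The sublevel sets of $f$ are then closed and convex, so $f$ is weakly lower semicontinuous. Hence $P_\lambda(v)\neq\emptyset$ for finite $\lambda$, and (2) is well defined. We write $[t]_+=\max\{t,0\}$.

Part (ii) of the next proposition is the key to our results. It says that the Moreau envelope of $f$ does not fall below its value at $v$ on the ray $v+\mathbb R_+(v-y)$.

**Proposition 2.1** *Let $0<\lambda<\infty$, $y\in P_\lambda(v)$, $q=y-v$ and $z\in\mathcal H$.*

(i) *If $f(z)\le f(y)$, then $\langle q,z-y\rangle\ge0$.*

(ii) *For every $c\ge0$,* $\;2\lambda\big(f(y)-f(z)\big)\le|v-z-cq|^2-|q|^2$.

(iii) *Inequality (3) holds.*

*Proof* (i) Every $u\in[y,z]$ satisfies $f(u)\le f(y)$, hence $|u-v|\ge|y-v|$. So $y$ is the projection of $v$ onto $[y,z]$.

(ii) Put $r=v-z$. If $\langle q,r\rangle\le0$, then $|r|\le|r-cq|$, and it suffices to compare $y$ with $z$ in the definition of $P_\lambda(v)$.

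Suppose that $\langle q,r\rangle>0$. Then $\langle q,z-y\rangle=-|q|^2-\langle q,r\rangle<0$, so $f(z)>f(y)$ by (i). Set

$$c_0=\langle q,r\rangle/|q|^2,\qquad t=1/(1+c_0),\qquad u=(1-t)y+tz.$$

Then $f(u)\le f(z)$ and $u-v=-t(r-c_0q)$. Since $c_0$ minimizes $c\mapsto|r-cq|$, we get $|u-v|\le|r-cq|$. Comparing $y$ with $u$ gives the claim.

(iii) Take $c=\varphi^{-1}$. As $1-c^2=c$, we have $|r-cq|^2-|q|^2=(1+c)|r|^2-c|r+q|^2$. Finally, $1+c=\varphi$ and $r+q=y-z$. □

We also need two standard results.

**Proposition 2.2** ([15]) *Let $C\subset\mathcal H$ be nonempty. If $(|x_n-z|)$ converges for every $z\in C$, and all weak cluster points of $(x_n)$ lie in $C$, then $(x_n)$ converges weakly.*

**Proposition 2.3** (cf. [3]) *Let $h_n,b_n,\delta_n\ge0$ and $0\le\theta_n\le\theta<1$, with $\sum_n\delta_n<\infty$. If*

$$h_{n+1}-h_n+b_n\le\theta_n(h_n-h_{n-1})+\delta_n$$

*for all large $n$, then $(h_n)$ converges and $\sum_nb_n<\infty$.*

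*Proof* The numbers $a_n=[h_n-h_{n-1}]_+$ satisfy $a_{n+1}\le\theta a_n+\delta_n$ for large $n$, so they are summable and $(h_n)$ converges. Now sum the inequalities $b_n\le h_n-h_{n+1}+\theta a_n+\delta_n$. □

## 3 Convergence analysis

In this section $(x_n)$ and $(y_n)$ are generated by (2), and we assume that

$$\theta^*:=\sup_n\theta_n<1,\qquad0<\inf_nw_n\le\sup_nw_n<2,\qquad\bar\lambda:=\limsup_n\lambda_n\in(0,\infty].\tag{5}$$

For $w\in(0,2)$, let $\Theta(w)$ be the unique root in $(0,1)$ of the equation in $\theta$

$$\frac{\theta w}{1-\theta^2}=2-w-\theta[1-w]_+.\tag{6}$$

The function $\Theta$ is continuous, $\Theta(1)=\varphi^{-1}$, and $\theta<\Theta(w)$ is equivalent to $w<W(\theta)$.

The main result, Theorem 3.1, holds under either of the following conditions:

$$w_n\equiv1,\qquad\limsup_n\frac{\theta_n^2\lambda_{n-1}}{\lambda_n}<\varphi^{-2};\tag{7}$$

$$w_{n+1}-w_n\to0,\qquad\limsup_n\frac{\lambda_{n-1}}{\lambda_n}\le1,\qquad\limsup_n\frac{\theta_n}{\Theta(w_n)}<1.\tag{8}$$

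Neither condition involves the iterates, and neither requires $(\theta_n)$ to be monotone or slowly varying.

Put $d_n=x_n-x_{n-1}$ and $q_n=y_n-v_n$. Then

$$d_{n+1}=\theta_nd_n+w_nq_n,\qquad v_n-y_{n-1}=(w_{n-1}-1)q_{n-1}+\theta_nd_n.\tag{9}$$

Fix $z\in\mathcal H$ and let $h_n=|x_n-z|^2$. Expanding $|v_n+w_nq_n-z|^2$ and then $|v_n-z|^2$ gives

$$h_{n+1}-h_n+w_n(2-w_n)|q_n|^2+2w_n\langle q_n,z-y_n\rangle=\theta_n(h_n-h_{n-1})+\theta_n(1+\theta_n)|d_n|^2.\tag{10}$$

By Proposition 2.1(i), the inner product in (10) is nonnegative when $f(z)\le f(y_n)$.

We prepare the theorems with two lemmas. The first reduces convergence to two estimates.

**Lemma 3.1** *Assume (4) and (5). Suppose that $\sum_n|d_n|^2<\infty$ and that $f(y_n)\to f_\infty\in\mathbb R$. Then $\sum_n|y_n-x_n|^2<\infty$, and the following hold.*

(r1) *Either $(x_n)$ converges weakly to a point $x_*$ with $f(x_*)\le f_\infty$, or else $S=\emptyset$, $f_\infty=\inf f$ and $|x_n|\to\infty$.*

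(r2) *If $f$ is real-valued and continuous and $f_\infty>\inf f$, then $\sum_n|x_{n+1}-x_n|<\infty$.*

(r3) *In the first alternative of (r1), suppose that the convergence is strong, or that $f$ is real-valued and continuous, or that $\bar\lambda=\infty$. Then $f(x_*)=f_\infty$ and $x_*\in P_{\bar\lambda}(x_*)$. In particular, $\nabla f(x_*)=0$ if $f$ is differentiable at $x_*$.*

*Proof* By (9), $(q_n)$ is square summable, and hence so is $y_n-x_n=q_n+\theta_nd_n$. Every weak cluster point $u$ of $(x_n)$ is therefore one of $(y_n)$, and satisfies $f(u)\le f_\infty$.

(r1) Consider the convex set

$$U=\{z:\ f(z)\le f(y_n)\text{ for all large }n\},$$

which contains $S$ and $\{f<f_\infty\}$. If $U=\emptyset$, then $S=\emptyset$ and $f_\infty=\inf f$. In that case $(x_n)$ has no weak cluster point, so $|x_n|\to\infty$.

Let $U\ne\emptyset$. By (10) and Proposition 2.3, for every $z\in U$,

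$$(|x_n-z|)\text{ converges}\qquad\text{and}\qquad\sum_nw_n\langle q_n,z-y_n\rangle<\infty.\tag{11}$$

By approximation, $(|x_n-z|)$ also converges for every $z$ in the norm closure $\overline U$. In view of Proposition 2.2, it remains to show that all weak cluster points lie in $\overline U$.

Call an index $m$ *low* if $f(y_m)<f_\infty$. If only finitely many indices are low, then $\{f\le f_\infty\}\subset U$ and we are done. Otherwise, let $m<m'$ be consecutive low indices and take $z=y_m\in U$. Then $f(z)\le f(y_n)$ for $m\le n<m'$. For these $n$, (10) shows that $a_n=[h_n-h_{n-1}]_+$ satisfies $a_{n+1}\le\theta^*a_n+2|d_n|^2$. Summing and using $a_m\le h_m$, we obtain, for $m\le n\le m'$,

$$\operatorname{dist}(x_n,U)^2\le h_n\le\frac1{1-\theta^*}\Big(|x_m-y_m|^2+2\sum_{j\ge m}|d_j|^2\Big).$$

Thus $\operatorname{dist}(x_n,U)\to0$. Since $U$ is convex, all weak cluster points belong to $\overline U$.

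(r2) Choose a closed ball $B(z,\rho)$ on which $\sup f<f_\infty$. For large $n$, Proposition 2.1(i) applies to every point of this ball, which gives $\rho|q_n|\le\langle q_n,z-y_n\rangle$. By (11), $\sum_nw_n|q_n|<\infty$. The claim follows from $|d_{n+1}|\le\theta^*|d_n|+w_n|q_n|$.

(r3) For every $z$ we have $f(y_n)\le f(z)+|z-v_n|^2/(2\lambda_n)$. We pass to the limit along a subsequence with $\lambda_n\to\bar\lambda$.

If $\bar\lambda=\infty$, this yields $f_\infty=\inf f$. Whenever $f_\infty=\inf f$, we have $x_*\in S$ and the claims are clear. In the remaining cases $\bar\lambda<\infty$ and the convergence is strong, by assumption or by (r2). Hence

$$f(x_*)\le f_\infty\le f(z)+|z-x_*|^2/(2\bar\lambda)\qquad\text{for all }z.$$

This shows that $x_*\in P_{\bar\lambda}(x_*)$, and $z=x_*$ gives $f(x_*)=f_\infty$. □

The second lemma supplies a Lyapunov function for the relaxed method. For $w\in(0,2)$, put $\theta=\Theta(w)$, $\eta=1-\theta^2$ and $s=|1-w|$. For $u,d\in\mathcal H$, write $p=\eta d/w$ and define

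$$\begin{aligned}
&V_w(u,d)=s|u|^2+\frac{1-s}\eta|p|^2,&&\alpha=1-s,&&k_w=s&&(w\ge1),\\
&V_w(u,d)=\frac s\theta|p-u|^2+\frac1\eta|p|^2,&&\alpha=1-s\theta,&&k_w=s\theta+s^2\eta&&(w\le1).
\end{aligned}$$

The two definitions agree at $w=1$. Hence $\alpha$, $k_w$ and the coefficients of $V_w$ are continuous in $w$.

**Lemma 3.2** *We have $k_w<1$. Moreover, for all $u,d,q\in\mathcal H$ and $t\in[0,1]$,*

$$|(w-1)u+t\theta d-t\theta\alpha q|^2+V_w(q,t\theta d+wq)\le|q|^2+\big(t+(1-t)k_w\big)V_w(u,d).\tag{12}$$

*Proof* The left side of (12) is convex in $t$ and the right side is affine, so it suffices to treat $t=1$ and $t=0$. Put $b=p-\theta q$ and $p^+=\theta p+\eta q=\eta(\theta d+wq)/w$. Direct expansion gives

$$|b|^2+\frac1\eta|p^+|^2=|q|^2+\frac1\eta|p|^2,\qquad p^+-q=\theta b.\tag{13}$$

*Case $w\ge1$.* Clearly $k_w<1$. By (6), $\theta d=\alpha p$. For $t=1$, the first vector in (12) is the convex combination $su+\alpha b$. By (13), the left side is at most

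$$s|u|^2+\alpha|b|^2+s|q|^2+\frac\alpha\eta|p^+|^2=V_w(u,d)+|q|^2.$$

For $t=0$, it equals $s^2|u|^2+(s+\alpha\eta)|q|^2\le sV_w(u,d)+|q|^2$.

*Case $w<1$.* Now (6) reads $\theta w=\eta(s+\alpha)$, so $\theta d=(s+\alpha)p$. Since $s+\alpha\ge1$, we get $\eta<w=1-s$. Hence $k_w\le s+\eta<1$.

Write $u=p-\theta b'$, so that $V_w(u,d)=s\theta|b'|^2+|p|^2/\eta$. For $t=1$, the first vector in (12) is the convex combination $s\theta b'+\alpha b$. By (13), the left side is at most

$$s\theta|b'|^2+\alpha|b|^2+s\theta|b|^2+\frac1\eta|p^+|^2=V_w(u,d)+|q|^2.$$

For $t=0$, the Cauchy–Schwarz inequality gives $|s\theta b'-sp|^2\le k_wV_w(u,d)$. Also $V_w(q,wq)=(s\theta^3+\eta)|q|^2\le|q|^2$. □

We can now prove the main theorem.

**Theorem 3.1** *Assume (4), (5) and $\bar\lambda<\infty$, together with either (7) or (8). Then $\sum_n|x_n-x_{n-1}|^2<\infty$, the sequence $(f(y_n))$ has a finite limit, and (r1)–(r3) hold.*

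*In particular, if $S\neq\emptyset$, then $(x_n)$ converges weakly. If $f$ is also differentiable on $\mathcal H$, the limit is a critical point, and the sequence has finite length unless the limit is a minimizer.*

*Proof* By Lemma 3.1, only the first two assertions need proof.

Assume (7), so that $y_n=x_{n+1}$. Put $a_n=|d_n|^2/(2\varphi\lambda_{n-1})$. Inequality (3) with $z=x_n$ gives, for $n\ge2$,

$$f(y_n)+a_{n+1}\le f(y_{n-1})+\frac{\varphi^2\theta_n^2\lambda_{n-1}}{\lambda_n}\,a_n.$$

The coefficient of $a_n$ is eventually at most some $k<1$. As $f$ is bounded from below, $\sum_na_n<\infty$.

Assume (8), and put $V_n=V_{w_{n-1}}(q_{n-1},d_n)$. The factors $w_n$ lie in a compact subset of $(0,2)$, so $V_n\ge m|d_n|^2$ for some $m>0$. With $t_n=\theta_n/\Theta(w_n)$, there is also $k<1$ such that, for large $n$,

$$t_n\le1\qquad\text{and}\qquad t_n+(1-t_n)k_{w_n}\le k.$$

Apply Lemma 3.2 with $w=w_n$, $t=t_n$ and $(u,d,q)=(q_{n-1},d_n,q_n)$. Apply Proposition 2.1(ii) with $z=y_{n-1}$ and $c=\theta_n\alpha\in[0,1]$. By (9), these combine to give

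$$2\lambda_n\big(f(y_n)-f(y_{n-1})\big)+V_{n+1}\le kV_n+\delta_n\big(|q_{n-1}|^2+|d_n|^2+|q_n|^2\big).$$

The last term accounts for replacing $w_n$ by $w_{n-1}$ in $(w_n-1)q_{n-1}$ and in $V_{w_n}(q_{n-1},d_n)$. We have $\delta_n\to0$ by uniform continuity, since $w_n-w_{n-1}\to0$. By (9), the sum multiplying $\delta_n$ is at most a constant times $V_{n-1}+V_n+V_{n+1}$.

Put $a_n=V_n/(2\lambda_{n-1})$, and choose $k'>k$ and $\varepsilon>0$ with $k'+3\varepsilon<1$. As $\limsup_n\lambda_{n-1}/\lambda_n\le1$, we obtain, for large $n$,

$$f(y_n)-f(y_{n-1})+a_{n+1}\le k'a_n+\varepsilon(a_{n-1}+a_n+a_{n+1}).$$

Summation again yields $\sum_na_n<\infty$.

In both cases, the boundedness of $(\lambda_n)$ now gives $\sum_n|d_n|^2<\infty$. Moreover, the increments of $(f(y_n))$ are bounded above by a summable sequence. Being bounded from below, $(f(y_n))$ converges. □

Our second result removes the smoothness assumption from Theorem 1.1(i).

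**Theorem 3.2** *Assume (4), (5), $S\ne\emptyset$, $\inf_n\lambda_n>0$ and $\sum_n\theta_n|x_n-x_{n-1}|^2<\infty$. Then the conclusions of Theorem 3.1 hold, with $\bar\lambda=\infty$ allowed.*

*Proof* Take $z\in S$ in (10). Proposition 2.3 gives $\sum_n|q_n|^2<\infty$. By (9), the sequences $(d_n)$ and $(v_n-y_{n-1})$ are square summable. Since

$$f(y_n)\le f(y_{n-1})+|v_n-y_{n-1}|^2/(2\lambda_n),$$

the sequence $(f(y_n))$ converges, and Lemma 3.1 applies. □

**Remark 3.1** In [13], condition (i) of Theorem 1.1 is derived from condition (ii) using $f$ only through the sign of the inner product in (10). Theorem 3.2 therefore covers condition (ii) as well.

**Remark 3.2** The conclusions (r1) and (r2) of Theorem 3.1 use only Proposition 2.1(i), and Proposition 2.1(ii) at $z=y_{n-1}$. For differentiable $f$, both hold as soon as $y_n$ is a stationary point of the proximal subproblem that minimizes it on the segment $[y_{n-1},y_n]$. Weak convergence thus does not require solving the nonconvex subproblems globally.

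## 4 Optimality of the parameter conditions

In this section $\mathcal H=\mathbb R$. We first show that the constant in (7) cannot be increased. The objective will come from an interpolation lemma.

**Lemma 4.1** *Consider finitely many quadruples $(p_i,u_i,F_i,\Lambda_i)$ with $0<p_i\le u_i$ and $\Lambda_i>0$. Put*

$$M_i(x)=F_i+\big((u_i-p_i)^2-[u_i-x]_+^2\big)/\Lambda_i.$$

*Suppose that $M_i(p_j)<F_j$ whenever $i\ne j$. Then there is an even $C^1$ function $f$, nondecreasing on $[0,\infty)$, such that $\pm p_i\in P_{\Lambda_i/2}(\pm u_i)$ for all $i$.*

*Proof* Each $M_i$ is $C^1$ and nondecreasing, with $M_i(0)<M_i(p_i)=F_i$. Hence there is a constant $M$ with $\max_iM_i(0)<M<\min_jF_j$.

Let $\psi$ be a smooth convex function that equals $|\cdot|$ outside $[-\varepsilon,\varepsilon]$. The smoothed maximum $(a,b)\mapsto\frac12(a+b+\psi(a-b))$ is nondecreasing in each variable. It lies between $\max\{a,b\}$ and $\max\{a,b\}+\varepsilon/2$, and equals $\max\{a,b\}$ if $|a-b|\ge\varepsilon$.

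Apply it repeatedly to $M$ and the functions $M_i$. For small $\varepsilon$, we get a nondecreasing $C^1$ function $g\ge\max_iM_i$ that is constant near $0$ and satisfies $g(p_j)=F_j$. Let $f(x)=g(|x|)$. Then

$$f(x)+\frac{(x-u_i)^2}{\Lambda_i}\ge M_i(|x|)+\frac{[u_i-|x|]_+^2}{\Lambda_i}=F_i+\frac{(u_i-p_i)^2}{\Lambda_i},$$

with equality at $x=p_i$. The claim for $-p_i$ follows by symmetry. □

**Theorem 4.1** *Let $\kappa>\varphi^{-2}$. There are a quasiconvex $C^1$ function $f:\mathbb R\to\mathbb R$ with $S\ne\emptyset$, and periodic sequences $(\theta_n)\subset[0,1)$ and $(\lambda_n)\subset(0,\infty)$ with $\theta_n^2\lambda_{n-1}/\lambda_n\le\kappa$, such that (2) with $w_n\equiv1$ has a nonconstant periodic orbit.*

*Proof* Fix $\tau$ with $\varphi^{-1}<\tau<\min\{1,\sqrt\kappa\}$. For $1\le k\le N$, put

$$e_k=\tau^k\sum_{j=0}^{N-k}\tau^{2j},\qquad\Lambda_k=\Big(\frac{e_k}{\tau^ke_1}\Big)^2.$$

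Since $\tau>1-\tau^2$, we can fix $N\ge2$ such that $e_1>1$. Both $(e_k)$ and $(\Lambda_k)$ are decreasing. Also $e_N=\tau^N$, and $e_k=\tau^k+\tau e_{k+1}$ for $k<N$.

Choose $\sigma$ with $1<\sigma<\min\{e_1,1+\tau^2\}$. Put $z_0=F_0=0$, $z_k=z_{k-1}+e_k$ and $F_k=F_{k-1}+\sigma\tau^{2k}$. Then

$$\tau^{2k}<F_k-F_{k-1}<e_k^2/\Lambda_k\quad(k\le N),\qquad F_k-F_{k-1}<e_k^2\quad(k<N).\tag{14}$$

For small $\delta>0$, consider the outward and inward quadruples

$$\begin{aligned}O_k&=(z_k-2\delta,\ z_k-2\delta,\ F_k-\delta^2,\ \Lambda_k)&&(1\le k\le N),\\ I_k&=(z_k+\delta,\ z_k+\tau^{k+1}+\delta,\ F_k,\ 1)&&(0\le k<N).\end{aligned}$$

We check the hypothesis of Lemma 4.1. For two quadruples with different subscripts $k\neq j$, it suffices by continuity to take $\delta=0$. If $j>k$, then (14) gives

$$M_{O_k}\le F_k<F_j,\qquad M_{I_k}\le F_k+\tau^{2k+2}<F_j.$$

If $j<k$, then $(z_k-z_j)^2\ge\sum_{i=j+1}^ke_i^2$, and (14) gives

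$$M_{O_k}(z_j)\le F_k-\sum_{i=j+1}^k\frac{e_i^2}{\Lambda_i}<F_j,\qquad M_{I_k}(z_j)\le F_k-\sum_{i=j+1}^ke_i^2<F_j.$$

For equal subscripts and $\delta>0$, we have $M_{O_k}(z_k+\delta)=F_k-\delta^2<F_k$ and $M_{I_k}(z_k-2\delta)\le F_k-9\delta^2<F_k-\delta^2$. Lemma 4.1 thus provides $f$, which is quasiconvex and minimal at $0$.

Let $(x_n)$ run through the first entries of $O_1,\dots,O_N,I_{N-1},\dots,I_0$, then through their negatives in the same order, and so on periodically. When $x_{n+1}=\pm p$ comes from the quadruple $(p,u,F,\Lambda)$, set

$$\lambda_n=\Lambda/2,\qquad v_n=\pm u,\qquad\theta_n=\frac{v_n-x_n}{x_n-x_{n-1}}.$$

Then (2) holds with $w_n\equiv1$. As $\delta\to0$, the parameters behave as follows.

| Step arriving at | $\theta_n$ | limit of $\theta_n^2\lambda_{n-1}/\lambda_n$ |
|---|---|---|
| $O_1$ | $=1-\delta/e_1$ | $\tau^2$ |
| $O_k$, $k\ge2$ | $\to e_k/e_{k-1}$ | $\tau^2$ |
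| $I_{N-1}$ | $=3\delta/e_N$ | $0$ |
| $I_k$, $k\le N-2$ | $\to\tau$ | $\tau^2$ |

Since $\tau^2<\kappa$, all requirements are met for small $\delta>0$. □

We turn to constant parameters.

**Theorem 4.2** *Let $\lambda>0$, $\theta\in(0,1)$ and $w\in(0,2)$. Assume one of the following:*

(a) $w>W_1(\theta)$;

(b) $w\ge c(1-\theta)$ *for some $c>2$, and $\theta\ge\theta_c$, where $\theta_c<1$ depends only on $c$.*

*Then there is $f\in C^\infty(\mathbb R)$, with $xf'(x)>0$ for $x\ne0$, such that (2) with constant parameters $(\lambda,\theta,w)$ has a nonconstant periodic orbit. All the proximal subproblems are strictly convex.*

*Proof* Let $\beta>0$, $\beta'\ge0$ and $0<\mu<\theta$. For large $N$, put

$$x_n=L_N-\theta^n-\beta\theta^{N-n}-\beta'\mu^{N-n}\qquad(0\le n\le N),$$

where $L_N$ is chosen so that $x_N=-x_0$. Then $L_N\to L=(1+\beta+\beta')/2$ as $N\to\infty$. Extend the sequence by $x_{n+N}=-x_n$, and define

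$$v_n=(1+\theta)x_n-\theta x_{n-1},\qquad y_n=v_n+(x_{n+1}-v_n)/w.$$

Put

$$A(m)=1+\theta-\theta m,\qquad Y(m)=A(m)+\frac{(1-m)(1-\theta m)}{mw},\qquad\bar v=L-\beta A(\theta)-\beta'A(\mu).$$

We first construct $f$ under the assumptions

$$\beta A(\theta)>\theta^2,\qquad\beta\theta Y(\theta)+\beta'\mu Y(\mu)<\theta^2,\qquad0<L-\theta+\bar v<w\bar v.\tag{15}$$

*Ordering of the points.* Let $g_n=\theta^{n+1}+B\theta^{N-n}+B'\mu^{N-n}$. Then:

- $v_n=L_N-g_n$ for $1\le n\le N$, with $(B,B')=(\beta A(\theta),\beta'A(\mu))$;
- $y_n=L_N-g_n$ for $1\le n<N$, with $(B,B')=(\beta Y(\theta),\beta'Y(\mu))$.

Since $Y>A$ on $(0,1)$, we have $y_n<v_n$ for $1\le n<N$. By (15), both pairs satisfy $B>\theta^2$ and $\theta-B>B'\mu/\theta$. Now

$$\begin{aligned}g_{N-j}-g_{j+1}&=(B-\theta^2)(\theta^j-\theta^{N-j-1})+B'(\mu^j-\mu^{N-j-1}),\\ g_j-g_{N-j}&=(\theta-B)(\theta^j-\theta^{N-j})-B'(\mu^j-\mu^{N-j}).\end{aligned}$$

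The first difference is positive for $0\le j<(N-1)/2$. For $1\le j<N/2$, treating $j\le N/4$ and $j>N/4$ separately gives

$$\frac{\mu^j-\mu^{N-j}}{\theta^j-\theta^{N-j}}\le\max\Big\{\frac{\mu/\theta}{1-\theta^{N/2}},\ \frac{(\mu/\theta)^{N/4}}{1-\theta}\Big\}.$$

The right side tends to $\mu/\theta$. So for large $N$, the second difference is positive for all these $j$.

Next, $y_N=v_N-(x_1+v_N)/w$. As $N\to\infty$, we have $v_N\to\bar v$, $x_1\to L-\theta$ and $y_1\to L-\theta^2>\bar v$. Thus (15) gives $0<y_N<v_N<y_1$ for large $N$.

Altogether, $0<y_n<v_n$ for $1\le n\le N$, and both $(y_n)$ and $(v_n)$ increase strictly along the order of indices $N,1,N-1,2,\dots$

*The objective.* By this ordering, there is an odd $C^\infty$ function $G$ with $G'>0$, $G(y)>y$ for $y>0$, and $G(y_n)=v_n$ for all $n$. To obtain it, take a piecewise affine function with these properties that is affine near $0$ and near each $y_n$, and mollify it with a narrow even kernel. Put

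$$f(y)=\frac1\lambda\int_0^y(G(t)-t)\,dt.$$

The subproblem at $v$ has the strictly increasing derivative $(G(y)-v)/\lambda$. Hence $P_\lambda(v_n)=\{y_n\}$, and $(x_n)$ is a nonconstant periodic orbit of (2).

*Choice of $\beta$, $\beta'$ and $\mu$.* It suffices to verify the last two conditions in (15) at $\beta=\theta^2/A$, where $A=A(\theta)$, and then to increase $\beta$ slightly. At this value of $\beta$,

$$\begin{aligned}\theta^2-\beta\theta Y(\theta)&=\theta^2(1-\theta)\Big(1-\frac{1-\theta^2}{wA}\Big),\\ L-\theta+\bar v&=\frac{(1-\theta^2)^2}A-\beta'\theta(1-\mu),\\ \bar v&=\frac{(1-\theta)(1+2\theta-2\theta^3)}{2A}+\beta'\Big(\frac12-A(\mu)\Big).\end{aligned}$$

In case (a), take $\beta'=0$ and any $\mu\in(0,\theta)$. The last condition in (15) is then exactly $w>W_1(\theta)$. The second is $w>(1-\theta^2)/A$. It follows from the last, because $1+2\theta-2\theta^3<(1+\theta)A$.

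In case (b), put $\varepsilon=1-\theta$. Conditions (15) are preserved when $w$ increases, so we may take $w=c\varepsilon$. Fix $\mu\in(0,1)$ with $3(1-\mu)<c-2$, and let $\beta'=3\varepsilon^2/(1-\mu)$. As $\varepsilon\to0$,

$$\theta^2-\beta\theta Y(\theta)-\beta'\mu Y(\mu)=\frac{c-2-3(1-\mu)}c\,\varepsilon+O(\varepsilon^2),$$

$$L-\theta+\bar v=\varepsilon^2+O(\varepsilon^3),\qquad w\bar v=\frac c2\varepsilon^2+O(\varepsilon^3).$$

Both conditions, as well as $\mu<\theta$, therefore hold for small $\varepsilon$. □

For $\theta\in(0,1)$, call $w\in(0,2)$ *admissible* if (2) with constant parameters $(\lambda,\theta,w)$ converges weakly for all $\lambda$, $\mathcal H$, $x_0$, $x_1$ and all $f$ satisfying (4) with $S\ne\emptyset$. Let $w^*(\theta)$ be the supremum of the admissible values. Theorems 3.1 and 4.2 give the following.

**Corollary 4.1** *We have $W(\theta)\le w^*(\theta)\le W_1(\theta)$. Moreover,*

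$$w^*(\theta)=\frac2{1+\theta}+O(\theta^3)\quad(\theta\to0),\qquad\lim_{\theta\to1}\frac{w^*(\theta)}{1-\theta}=2.$$

*The value $w=1$ is admissible for $\theta<\varphi^{-1}$, and is not admissible for $\theta>1/\sqrt2$.*

*Proof* Both $W(\theta)$ and $W_1(\theta)$ equal $2/(1+\theta)+O(\theta^3)$ as $\theta\to0$. As $\theta\to1$, we have $W(\theta)/(1-\theta)\to2$, and Theorem 4.2(b) gives the matching upper limit. Finally, $W(\theta)>1$ if and only if $\theta<\varphi^{-1}$, and $W_1(\theta)<1$ if and only if $2\theta^2>1$. □
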